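# The exact smoothing error of max-min functions with shared pieces under the aggregate Hessian bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The twice aggregate function smooths a max-min function so that its Hessian is bounded on both sides by $1/t$ times the covariance matrix of its gradient weights. We ask how accurate a smoothing with this property can be when one piece may occur in several minima. For every max-min function, the least error, measured by the oscillation of the difference, is shown to be exactly $t\ln\Lambda$. Here $\sqrt\Lambda$ is a one-sided form of the adversary bound of quantum query complexity. An optimal smoothing is given by a convex quadratic program. Among functions of $N$ pieces the median is a worst case, with $\Lambda=\lfloor (N+1)^2/4\rfloor$. In contrast, for all large $N$ there is a max-min function for which every nesting of aggregate functions with parameters at least $t$, of any size and depth, has error at least $cNt$, where $c>0$ is absolute. This order is sharp.

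**Keywords** Min-max-min problem · Aggregate function · Optimal smoothing · Adversary bound

## 1 Introduction

The objective and the constraint of a min-max-min problem are functions of the form

$$
f(x)=\phi(h_1(x),\dots,h_N(x)),\qquad \phi(y)=\max_{1\le i\le m}\ \min_{j\in S_i}y_j. \tag{1.1}
$$

We call the smooth functions $h_j$ the *pieces* and the nonempty sets $S_i\subseteq\{1,\dots,N\}$ the *rows*. The rows often overlap. This happens for order-value functions [2], for bottleneck functions [6], and when a piecewise linear function is written in terms of its own affine pieces [16]. In such cases $m$ may be exponential in $N$.

In [13], X.S. Li smoothed the maximum by the aggregate function $t\ln\sum_j e^{y_j/t}$. In [14], G.X. Liu et al. applied it at both levels of (1.1), which gives the twice aggregate function

$$
t\ln\sum_{i=1}^m w_i\Big(\sum_{j\in S_i}e^{-y_j/t}\Big)^{-1} \tag{1.2}
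$$

with $w_i=1$ or $w_i=|S_i|$. In [21], H.J. Xiong and B. Yu built an aggregate deformation homotopy on (1.2), taking $w_i=1/m$ for the constraint. They also computed the Hessian and discussed its ill-conditioning. The singular part of their formula (4.6) is the covariance between the rows minus the covariance within the rows, divided by $t$. Consequently the function $A$ in (1.2) has a probability vector $p$ as its gradient, and

$$
|u^T\nabla^2A(y)u|\le \frac1t V_p(u),\qquad V_p(u)=\sum_jp_ju_j^2-\Big(\sum_jp_ju_j\Big)^2,\qquad p=\nabla A(y). \tag{1.3}
$$

We call (1.3) the *aggregate Hessian bound*. It keeps the Hessian of $A(h(x))$ within $\pm 1/t$ times the covariance of the vectors $\nabla h_j(x)$ from the Lagrangian term $\sum_jp_j\nabla^2h_j(x)$.

Formula (1.2) treats every occurrence of a piece as a new piece. Its error is at least $t\ln m$ when no row is redundant. This raises our question: *what is the least error of a smoothing of $\phi$ that satisfies (1.3), and can it be reached by nesting aggregate functions more cleverly?*

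The closest work concerns the plain maximum. In [7], A. Epasto et al. showed that an error of order $t\ln N$ is unavoidable under a norm bound on the Hessian. In [18], T. Samakhoana and B. Grimmer raised the asymptotic constant to about $0.8145$ for convex smoothings, and found the exact optimum for $N=2,3$. For nonconvex Lipschitz functions there are the regularization of J.M. Lasry and P.L. Lions [12] and the insertion theorem of V. Kryštof [10]. These general tools can be used to reach the order $t\ln N$ under a norm bound, and we do not claim that order as new. They do not identify the optimum for a given function.

We answer both parts of the question.

- Under (1.3), the least error is exactly $t\ln\Lambda(\phi)$ for every $\phi$, and a quadratic program attains it (Theorem 3.1). The number $\sqrt{\Lambda}$ is a one-sided version of the adversary quantity sumPI studied by S. Laplante, T. Lee and M. Szegedy [11]. The program is a weighted form of the modulus, or reciprocal extremal length, of a family of sets [1, 5].
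- Nested aggregate functions with parameters at least $t$ have worst-case error of exact order $Nt$, even with no limit on their size (Theorem 3.2). The optimum is never more than $2t\ln\frac{N+1}{2}$ (Corollary 3.1).

Section 2 describes the functions satisfying (1.3), and Sect. 3 proves the two theorems. Section 4 evaluates $\Lambda$ in examples, then treats a weaker Hessian bound and the smoothness needed for path following. Section 5 lists what remains open.

### 1.1 Notation

Write $[N]=\{1,\dots,N\}$, and let $\Delta$ be the set of probability vectors in $\mathbf R^N$. Exponentials, logarithms and products of vectors are taken componentwise. The *error* of a function $A:\mathbf R^N\to\mathbf R$ is

$$E(A)=\sup(A-\phi)-\inf(A-\phi).$$

After adding a suitable constant to $A$, a finite error means that $\phi\le A\le\phi+E(A)$.

A *transversal* is a subset of $[N]$ meeting every row. Let $\mathcal S$ be the family of inclusion-minimal rows and $\mathcal T$ the family of inclusion-minimal transversals. Both depend only on the function $\phi$.

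For $R>0$, the vector $y^S_-$ equals $0$ on $S$ and $-R$ elsewhere, and $y^T_+$ equals $0$ on $T$ and $R$ elsewhere. For every row $S$ and transversal $T$,

$$\phi(y^S_-)=\phi(y^T_+)=0. \tag{1.4}$$

Expectation is denoted by $\mathbb E$.

## 2 Preliminaries

**Definition 2.1** For $t>0$, the class $\mathcal A_t$ consists of the functions $A:\mathbf R^N\to\mathbf R$ that have a Lipschitz gradient with values in $\Delta$ and satisfy (1.3) for almost every $y$ and all $u$.

The map $A\mapsto tA(\cdot/t)$ carries $\mathcal A_1$ onto $\mathcal A_t$ and multiplies the error by $t$. We therefore take $t=1$ in proofs where $t$ is fixed.

The class $\mathcal A_t$ is invariant under $A\mapsto -A(-\,\cdot)$. Since $V_p(u)$ is concave in $p$, it is also invariant under convolution with a compactly supported probability density.

**Lemma 2.1** *A function $A$ belongs to $\mathcal A_t$ if and only if for every $y$ there is $p\in\Delta$ such that*

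$$
-t\ln\sum_jp_je^{-u_j/t}\ \le\ A(y+u)-A(y)\ \le\ t\ln\sum_jp_je^{u_j/t}\qquad\text{for all }u. \tag{2.1}
$$

*In that case $p=\nabla A(y)$.*

*Proof* Let $A\in\mathcal A_1$ be smooth, and put $G(c)=\exp A(\ln c)$ for $c>0$. For $c=e^y$ and $v=cu$, differentiation gives

$$v^T\nabla^2G(c)v=G(c)\big(u^T\nabla^2A(y)u-V_p(u)\big)\le0.$$

So $G$ is concave, and its tangent inequality reads

$$G(ce^u)\le G(c)\Big(1+\sum_jp_j(e^{u_j}-1)\Big)=G(c)\sum_jp_je^{u_j}.$$

This is the right inequality of (2.1). Applying it to $-A(-\,\cdot)$ gives the left one. For a general $A\in\mathcal A_1$, mollify and pass to the limit.

Conversely, assume (2.1). The second derivative of $s\mapsto\ln\sum_jp_je^{su_j}$ is a variance of the numbers $u_j$, so it lies in $[0,\|u\|_\infty^2]$. Hence

$$|A(y+u)-A(y)-p^Tu|\le\tfrac12\|u\|_\infty^2, \tag{2.2}$$

and $p=\nabla A(y)$. Apply (2.2) to the increments $u$ and $u+v$ at $y$, and to $v$ at $y+u$, where $\|v\|_\infty=\|u\|_\infty$. This gives $|(\nabla A(y+u)-\nabla A(y))^Tv|\le3\|u\|_\infty^2$, so the gradient is Lipschitz. Wherever the gradient is differentiable, the second-order terms of (2.1) give (1.3). □

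**Lemma 2.2** *Let $A\in\mathcal A_1$, $p=\nabla A(y)$ and $p'=\nabla A(y')$. Then*

$$e^{(A(y)-A(y'))/2}\le\sum_j e^{(y_j-y'_j)/2}\sqrt{p_jp'_j}. \tag{2.3}$$

*Proof* For any $z$ and $\varepsilon>0$, use the left inequality of (2.1) at $y$ and the right one at $y'$ to obtain

$$e^{A(y)-A(y')}\le\Big(\sum_j(p_j+\varepsilon)e^{y_j-z_j}\Big)\Big(\sum_j(p'_j+\varepsilon)e^{z_j-y'_j}\Big).$$

Choose $e^{z_j}=e^{(y_j+y'_j)/2}\sqrt{(p_j+\varepsilon)/(p'_j+\varepsilon)}$. The two factors are then equal, and they tend to the right side of (2.3) as $\varepsilon\to0$. □

**Definition 2.2** The *nested aggregate functions with parameters at least $t$* are generated from the functions $y_j+b$, $b\in\mathbf R$, by finitely many operations

$$(A_1,\dots,A_k)\mapsto \tau\ln\sum_ie^{A_i/\tau},\qquad (A_1,\dots,A_k)\mapsto-\tau\ln\sum_ie^{-A_i/\tau}.$$

The parameter $\tau\ge t$ may change from one operation to the next. This class is denoted by $\mathcal N_t$.

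The two operations have Hessian forms $\pm V_p/\tau$, and (2.1) is preserved under composition. Hence $\mathcal N_t\subseteq\mathcal A_t$. The function (1.2) lies in $\mathcal N_t$ for all positive $w_i$.

**Definition 2.3** A *weight system* assigns to each $S\in\mathcal S$ a vector $p_S\in\Delta$ supported in $S$, and to each $T\in\mathcal T$ a vector $q_T\in\Delta$ supported in $T$. Its *overlap* is

$$\alpha=\min_{S\in\mathcal S,\ T\in\mathcal T}\ \sum_{j\in S\cap T}\sqrt{p_S(j)q_T(j)}.$$

We let $\Lambda(\phi)$ be the least value of $\alpha^{-2}$ over all weight systems.

The overlap is a continuous concave function on a product of simplices, and it is positive for uniform weights. So $\Lambda$ is finite and attained.

To compare with [11], restrict $\phi$ to $\{0,1\}^N$. The indicator of $S$ is a 1-input and the indicator of $[N]\setminus T$ is a 0-input. The quantity sumPI uses all indices where a 1-input and a 0-input differ. Here we use only those where the first has a one and the second has a zero.

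## 3 The optimal aggregate function and its error

Given a weight system with overlap $\alpha>0$, define

$$
M_t(y)=t\ln\min_{\rho\in\mathbf R^N}\Big\{\sum_{j=1}^Ne^{y_j/t}\rho_j^2\ :\ \sum_{j\in S}\sqrt{p_S(j)}\,\rho_j\ge1\ \text{ for all }S\in\mathcal S\Big\}. \tag{3.1}
$$

The feasible set is a nonempty polyhedron that excludes the origin and does not depend on $y$ or $t$. Thus the minimizer is unique and the minimum is positive. Each piece has one variable $\rho_j$, however many rows contain it.

### 3.1 Optimality

**Theorem 3.1** *Let $\phi$ be any function of the form (1.1), and let $t>0$.*

(1) *For every weight system with overlap $\alpha>0$, we have $M_t\in\mathcal A_t$ and*
$$\phi\le M_t\le\phi+t\ln\alpha^{-2}.$$

(2) *Every $A\in\mathcal A_t$ satisfies $E(A)\ge t\ln\Lambda(\phi)$.*

*Consequently*

$$\min_{A\in\mathcal A_t}E(A)=t\ln\Lambda(\phi),$$

*and (3.1) attains the minimum for a weight system of largest overlap.*

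*Proof* (1) Write $G(c)$ for the minimum in (3.1), where $c=e^y$. Let $\rho$ and $\rho'$ be the minimizers for $c$ and $ce^u$, and put $p_j=c_j\rho_j^2/G(c)$. Then $p\in\Delta$. Since $\rho$ is feasible for both programs,

$$G(ce^u)\le G(c)\sum_jp_je^{u_j}.$$

The optimality condition at $\rho$ gives $\sum_jc_j\rho_j(\rho'_j-\rho_j)\ge0$. By the Cauchy–Schwarz inequality,

$$
G(c)^2\le\Big(\sum_jc_j\rho_j\rho'_j\Big)^2\le\Big(\sum_jc_j\rho_j^2e^{-u_j}\Big)\Big(\sum_jc_je^{u_j}\rho_j'^2\Big)=G(c)\,G(ce^u)\sum_jp_je^{-u_j}.
$$

These two estimates are (2.1), so $M_1\in\mathcal A_1$.

Adding a number to all coordinates of $y$ adds it to both $\phi$ and $M_1$, so we may assume $\phi(y)=0$. Some $S\in\mathcal S$ then has $c_j\ge1$ for all $j\in S$, and

$$1\le\Big(\sum_{j\in S}\sqrt{p_S(j)}\rho_j\Big)^2\le\sum_{j\in S}\rho_j^2\le G(c).$$

Also, $\{j:y_j\le0\}$ is a transversal, so it contains some $T\in\mathcal T$. The vector with entries $\sqrt{q_T(j)}/\alpha$ is feasible by the definition of $\alpha$. Therefore

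$$G(c)\le\alpha^{-2}\sum_{j\in T}c_jq_T(j)\le\alpha^{-2}.$$

(2) Assume $E(A)<\infty$ and fix $R>0$. Form $p_S$ by restricting $\nabla A(y^S_-)$ to $S$ and adding the missing mass to any element of $S$. Form $q_T$ from $\nabla A(y^T_+)$ in the same way. This is a weight system.

Apply (2.3) to $y=y^S_-$ and $y'=y^T_+$. By (1.4), its left side is at least $e^{-E(A)/2}$. Moreover $y_j-y'_j=0$ on $S\cap T$, and $y_j-y'_j\le-R$ elsewhere. Hence, for all $S\in\mathcal S$ and $T\in\mathcal T$,

$$e^{-E(A)/2}\le\sum_{j\in S\cap T}\sqrt{p_S(j)q_T(j)}+e^{-R/2}.$$

Minimizing over $S,T$ gives $e^{-E(A)/2}\le\Lambda^{-1/2}+e^{-R/2}$. Now let $R\to\infty$. □

The best bound in terms of $N$ needs neither an optimization of the weights nor a list of transversals.

**Corollary 3.1** *Take uniform weights, so that the constraints in (3.1) are $\sum_{j\in S}\rho_j\ge\sqrt{|S|}$. Then*

$$
0\le M_t-\phi\le t\ln\max_{S\in\mathcal S,\,T\in\mathcal T}\frac{|S||T|}{|S\cap T|^2}\le t\ln\Big\lfloor\frac{(N+1)^2}4\Big\rfloor. \tag{3.2}
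$$

*If $\phi(y)$ is the $k$th largest coordinate of $y$, then $\Lambda(\phi)=k(N-k+1)$. Thus the largest value of $\Lambda$ for $N$ pieces is $\lfloor(N+1)^2/4\rfloor$, attained by the median $k=\lceil N/2\rceil$.*

*Proof* For uniform weights, the sum in Definition 2.3 is $|S\cap T|/\sqrt{|S||T|}$. This proves the first two inequalities. Put $r=|S\cap T|\ge1$. Then $|S|/r\le|S|-r+1$ and $|T|/r\le|T|-r+1$. The two integers on the right have sum $|S\cup T|-r+2\le N+1$, which proves the last inequality.

For the $k$th largest coordinate, $\mathcal S$ consists of all $k$-sets and $\mathcal T$ of all $(N-k+1)$-sets. So $\Lambda\le k(N-k+1)$. For the converse we use Khrapchenko's averaging argument (see [11]). Choose $(S,T)$ uniformly among the pairs that meet in a single element $j$. Given $S$, the element $j$ is uniform on $S$, and likewise for $T$. Hence every weight system has

$$
\alpha\le\mathbb E\sqrt{p_S(j)q_T(j)}\le\sqrt{\mathbb E\,p_S(j)\ \mathbb E\,q_T(j)}=\frac1{\sqrt{|S||T|}}. \tag{3.3}
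$$

Thus $\Lambda\ge k(N-k+1)$. □

### 3.2 Comparison with nested aggregate functions

One could try to exploit shared pieces by rewriting $\phi$ as a deeper formula and smoothing each operation. The obstacle is that nested functions satisfy a vector form of (2.3) with *equality*. If $e^{y_j}$ is read as a conductance, the following lemma is Tellegen's identity for series-parallel networks.

**Lemma 3.1** *Let $A$ be a nested aggregate function with all parameters equal to $1$. There are maps $\psi_1,\dots,\psi_N$ from $\mathbf R^N$ to Euclidean spaces such that, for all $y,y'$,*

$$
\sum_j\|\psi_j(y)\|^2=1,\qquad e^{(A(y)-A(y'))/2}=\sum_je^{(y_j-y'_j)/2}\langle\psi_j(y),\psi_j(y')\rangle. \tag{3.4}
$$

*Proof* For $A=y_j+b$, take $\psi_j=1$ and the other maps zero. Now let $A=\pm\ln\sum_ie^{\pm A_i}$, where each $A_i$ has maps $\psi_{ij}$. Put $\pi_i=e^{\pm(A_i-A)}$, so that $\sum_i\pi_i=1$. For either sign, substitution shows that

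$$\sum_i\sqrt{\pi_i(y)\pi_i(y')}\,e^{(A_i(y)-A_i(y'))/2}=e^{(A(y)-A(y'))/2}.$$

Hence $\psi_j=\bigoplus_i\sqrt{\pi_i}\,\psi_{ij}$ satisfies (3.4). □

**Lemma 3.2** *Every member of $\mathcal N_1$ is a pointwise limit of nested aggregate functions with all parameters equal to $1$.*

*Proof* We use the representation of complete Bernstein functions [19, Theorem 6.2]. Suppose $F\ge0$ is continuous on $[0,\infty)$ and extends analytically to $\mathbf C\setminus(-\infty,0]$, mapping the upper half-plane into itself. Then

$$F(s)=a+bs+\int_{(0,\infty)}\frac{s}{s+r}\,\mu(dr)$$

for some $a,b\ge0$ and a positive measure $\mu$ with $\int(1+r)^{-1}\mu(dr)<\infty$.

For $\tau\ge1$, the function $F(s)=(1+s^{1/\tau})^\tau$ qualifies, since $0<\arg s<\pi$ implies $0<\arg(1+s^{1/\tau})<\pi/\tau$. Therefore

$$(e^{y_1/\tau}+e^{y_2/\tau})^\tau=ae^{y_2}+be^{y_1}+\int\big(re^{-y_1}+e^{-y_2}\big)^{-1}\mu(dr).$$

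Approximate the integral by finite sums and take logarithms. This expresses the first operation of Definition 2.2, for two arguments, as a pointwise limit of the required kind. The second operation follows from the symmetry $A\mapsto-A(-\,\cdot)$, and more arguments follow by associativity. All functions involved are 1-Lipschitz for $\|\cdot\|_\infty$, so the limits pass through compositions. □

The example below is a Tseitin parity system combined with an index gadget. Such constructions come from monotone complexity theory [8, 17], and the proof uses ideas from Nullstellensatz lower bounds [9] and the pattern matrix method [20]. The results of [8, 17] bound the depth or size of a computation. Here size and depth are unrestricted, and the bound is on the error.

**Theorem 3.2** *Every $\phi$ with $N$ pieces has a smoothing in $\mathcal N_t$ with error at most $Nt$. Conversely, there is an absolute constant $c>0$ such that, for every sufficiently large $N$, some $\phi$ with at most $N$ pieces satisfies*

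$$E(A)\ge cNt\qquad\text{for all }t>0\text{ and all }A\in\mathcal N_t.$$

*Proof* For the upper bound, use (1.2) with distinct rows and $w_i=|S_i|$. When $\phi(y)=0$, the $i$th summand is at most $|S_i|$ and some summand is at least $1$. The error is therefore at most $t\ln\sum_i|S_i|\le t\ln(N2^{N-1})\le Nt$. The lower bound is proved in three steps.

(1) *The function.* For every sufficiently large even $\nu$ there is a cubic graph $(V,\mathcal E)$ with $\nu$ vertices such that $|\partial U|\ge|U|/6$ whenever $|U|\le\nu/2$ (see [4]). Here $\partial U$ is the set of edges with exactly one end in $U$, and $\partial v=\partial\{v\}$.

Put $Q=2^{48}$. The pieces are indexed by the pairs $(v,\omega)$ with $v\in V$ and $\omega\in[Q]^{\partial v}$, so there are $Q^3\nu$ of them. For each $\xi\in[Q]^{\mathcal E}$ take the row

$$S_\xi=\{(v,\xi|_{\partial v}):v\in V\}.$$

Fix signs $s_v=\pm1$ with $\prod_vs_v=-1$. For $\zeta\in\{\pm1\}^{\mathcal E\times[Q]}$ define

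$$
T_\zeta=\Big\{(v,\omega):s_v\prod_{e\in\partial v}\zeta(e,\omega_e)=-1\Big\},\qquad \chi_v(\xi,\zeta)=s_v\prod_{e\in\partial v}\zeta(e,\xi_e).
$$

The set $S_\xi\cap T_\zeta$ contains a pair with first entry $v$ exactly when $\chi_v=-1$. For $U\subseteq V$ put

$$\chi_U=\prod_{v\in U}\chi_v=\prod_{v\in U}s_v\prod_{e\in\partial U}\zeta(e,\xi_e).$$

Since $\chi_V=-1$, some $\chi_v$ always equals $-1$. Thus every $T_\zeta$ is a transversal.

(2) *Two averages.* Let $\xi,\zeta$ be independent and uniform. If $0<|U|\le\nu/2$, then $\partial U\neq\emptyset$ and $\mathbb E\chi_U=0$. So

$$\Psi=\sum_{|U|\le\nu/2}\chi_U\qquad\text{satisfies}\qquad\mathbb E\Psi=1. \tag{3.5}$$

Next, $\mathbb E_\zeta\,\chi_U(\xi,\zeta)\chi_U(\xi',\zeta)$ is $1$ if $\xi$ and $\xi'$ agree on $\partial U$, and $0$ otherwise. For vectors with $\|a(\xi)\|\le1$, expanding the square gives $\mathbb E_\zeta\|\mathbb E_\xi\,\chi_Ua(\xi)\|^2\le Q^{-|\partial U|}$. If also $\|b(\zeta)\|\le B$ and $|U|=\nu/2$, it follows that

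$$|\mathbb E\,\chi_U\langle a(\xi),b(\zeta)\rangle|\le BQ^{-\nu/24}=B\,4^{-\nu}. \tag{3.6}$$

(3) *The error.* Fix $R>0$, and write $y^\xi=y_-^{S_\xi}$ and $y^\zeta=y_+^{T_\zeta}$. Let $A$ be nested with all parameters equal to $1$. Suppose its values at these finitely many points lie in an interval of length $D$. After adding a constant to $A$, the interval is $[0,D]$. With the maps of Lemma 3.1, put

$$a_j(\xi)=e^{(y^\xi_j-A(y^\xi))/2}\psi_j(y^\xi),\qquad b_j(\zeta)=e^{(A(y^\zeta)-y_j^\zeta)/2}\psi_j(y^\zeta).$$

Then $\sum_j\|a_j\|^2\le1$ and $\sum_j\|b_j\|^2\le e^D$. Define

$$X_v(\xi,\zeta)=\sum_\omega\langle a_{(v,\omega)}(\xi),b_{(v,\omega)}(\zeta)\rangle.$$

Identity (3.4) says that $\sum_vX_v=1$ for all $\xi,\zeta$.

If $\chi_v=1$, then $y_j^\xi-y_j^\zeta\le-R$ for every $j=(v,\omega)$, so $|X_v|\le e^{(D-R)/2}$. Thus $|(1+\chi_v)X_v|\le2e^{(D-R)/2}$ in all cases. Pairing $U$ with $U\cup\{v\}$ gives

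$$\Psi=(1+\chi_v)\sum_{U\not\ni v,\ |U|<\nu/2}\chi_U\ +\sum_{U\not\ni v,\ |U|=\nu/2}\chi_U.$$

Each sum has at most $2^{\nu-1}$ terms. Multiply by $X_v$, take expectations, and apply (3.6) with $B=e^{D/2}$ to the second sum. By (3.5),

$$1=\sum_v\mathbb E\,X_v\Psi\le\nu2^\nu e^{D/2}\big(e^{-R/2}+4^{-\nu}\big). \tag{3.7}$$

Only finitely many values of $A$ enter this conclusion, so Lemma 3.2 extends it to every $A\in\mathcal N_1$. If $E(A)$ is finite, (1.4) allows $D=E(A)$ for every $R$. Letting $R\to\infty$ yields

$$E(A)\ge2\ln(2^\nu/\nu)\ge\nu\ln2\qquad(\nu\ge4).$$

Finally, take $\nu$ to be the largest even integer not exceeding $N/Q^3$. □

The constant $c$ obtained here is very small, and we have not tried to improve it.

## 4 Examples

We evaluate the optimum for three families. The first two also have optimal smoothings in closed form.

*Example 1* Let the rows be disjoint, with $|S_i|=l_i$ and $\sum_il_i=N$. Then $\Lambda=N$.

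Indeed, a minimal transversal takes one element $j_i$ from each row. Uniform $p_{S_i}$ and $q_T(j_i)=l_i/N$ give $\alpha=N^{-1/2}$. Conversely, for any weight system, choose each $j_i$ with $p_{S_i}(j_i)\le1/l_i$. For the resulting $T$, some $i$ has $q_T(j_i)\le l_i/N$. Thus $\alpha\le N^{-1/2}$.

With uniform $p_{S_i}$, program (3.1) separates by rows and becomes (1.2) with $w_i=l_i$. So this version of the twice aggregate function, formula (1.3) in [21], is exactly optimal in $\mathcal A_t$ when no piece is shared.

*Example 2* Let $\phi(y)$ be the $k$th largest coordinate, and let $\sigma_k$ be the $k$th elementary symmetric polynomial. (These polynomials were used for smoothing top-$k$ losses in [3].) The real-analytic function

$$A(y)=t\ln\frac{k\,\sigma_k(e^{y/t})}{\sigma_{k-1}(e^{y/t})}$$

belongs to $\mathcal A_t$ and has the optimal error $t\ln\big(k(N-k+1)\big)$.

To see this, put $G=k\sigma_k/\sigma_{k-1}$. By the Marcus–Lopes theorem [15], each ratio $\sigma_r/\sigma_{r-1}$, $1\le r\le N$, is concave on the positive orthant. Being positive and concave there, $G$ is nondecreasing. It is also homogeneous of degree one, so $\nabla A\in\Delta$. Moreover

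$$\frac1{G(c)}=\frac{\sigma_{N-k+1}(1/c)}{k\,\sigma_{N-k}(1/c)}$$

is concave in $1/c$. The two tangent inequalities are (2.1), so $A\in\mathcal A_t$.

Now suppose the $k$th largest entry of $c$ is $1$. Lowering the $k$ largest entries to $1$ and the others towards $0$ shows that $G(c)\ge1$. Raising the $k-1$ largest towards $\infty$ and the others to $1$ shows that $G(c)\le k(N-k+1)$. Optimality follows from Corollary 3.1.

*Example 3* Let $\phi(y)=\max_\pi\min_iy_{i,\pi(i)}$, where $\pi$ runs over the permutations of $[d]$. For this bottleneck assignment function,

$$\Lambda=d\,\lfloor(d+1)^2/4\rfloor.$$

By the Frobenius–König theorem, the minimal transversals are the $a\times b$ submatrices with $a+b=d+1$. So (3.2) gives the upper bound. For the lower bound, take such a $T$ with $ab$ largest. By minimality, some $S\in\mathcal S$ meets it in a single entry. Permute the rows and columns of the matrix independently and uniformly. The common entry is then uniform on $S$ given $S$, and uniform on $T$ given $T$. Hence (3.3) applies.

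For comparison, suppose that no row contains another, and take any positive $w_i$ in (1.2). At $y^{S_i}_-$, only the $i$th summand survives as $R\to\infty$, and it equals $w_i/|S_i|$. At $y=0$ the sum is $\sum_iw_i/|S_i|$. The error of (1.2) is therefore at least $t\ln m$. Table 1 evaluates these formulas.

**Table 1** Errors divided by $t$, rounded to two decimals

| Function | $N$ | Lower bound $\ln m$ for (1.2) | Optimum $\ln\Lambda$ |
|---|---|---|---|
| Median | 11 | 6.14 | 3.58 |
| Median | 101 | 67.47 | 7.86 |
| Median | 1001 | 690.16 | 12.43 |
| Assignment, $d=10$ | 100 | 15.10 | 5.70 |
| Assignment, $d=100$ | 10000 | 363.74 | 12.45 |

*Remark 1* The exact formula depends on (1.3). Under the weaker norm bound used in [18], even the ordinary aggregate function can be improved. However, for every $\phi$ the gain is at most a factor $4\ln3<4.4$. The proof is a halving argument of the kind used for the maximum in [7, 18].

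**Proposition 4.1** *Suppose $|A(y+u)-2A(y)+A(y-u)|\le\|u\|_\infty^2/t$ for all $y,u$. Then*

$$E(A)\ge\frac{t\ln\Lambda(\phi)}{4\ln3}.$$

*Proof* Let $\ell$ be the largest size of a member of $\mathcal S\cup\mathcal T$. Uniform weights give $\Lambda\le\ell^2$.

Suppose first that $|T|=\ell$ for some $T\in\mathcal T$. Each $j\in T$ is the only element of $T$ in some row. So if the coordinates outside $T$ are fixed at a large value $R$, then $\phi(y)=\max_{j\in T}y_j$ as long as this maximum is at most $R$.

Start with $y=0$ on $T$, and select a block of $2^r$ coordinates in $T$, where $r=\lfloor\log_2\ell\rfloor$. Let $u$ be $t$ on one half of the block, $-t$ on the other half, and $0$ elsewhere. Both points $y\pm u$ raise $\phi$ by $t$, while one of them raises $A$ by at most $t/2$. Move to that point and repeat with the half that was raised. After $r$ steps, $A-\phi$ has dropped by at least $rt/2$. Since $\ell\le2^{r+1}-1\le3^r$, the claim follows.

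If instead $|S|=\ell$ for some $S\in\mathcal S$, fix the other coordinates at $-R$. Then $\phi=\min_{j\in S}y_j$ on the relevant range, and the argument applies with signs reversed. □

*Remark 2* The homotopy of [21] needs a smoothing that is at least three times differentiable. It also needs limiting gradient weights supported on active pieces of active rows, because these are the weights allowed in the generalized KKT system. A mollification of (3.1) supplies both, with arbitrarily small extra error.

**Proposition 4.2** *Let $M_t$ be given by a weight system with positive overlap. Let $\kappa$ be an even smooth probability density supported in $[-\varepsilon,\varepsilon]^N$, and put $\widetilde M_t(y)=\int M_t(y+tz)\kappa(z)\,dz$.*

(1) *$\widetilde M_t(y)$ is $C^\infty$ in $(y,t)$ for $t>0$, belongs to $\mathcal A_t$, and satisfies $|\widetilde M_t-M_t|\le\varepsilon^2t/2$.*

(2) *Given $y^*$, call $S\in\mathcal S$ active if $\min_{j\in S}y^*_j=\phi(y^*)$. Let $J^*$ consist of the indices $j$ that lie in an active row and have $y_j^*=\phi(y^*)$. If $j\notin J^*$, then $\partial_j\widetilde M_t(y)\to0$ as $(y,t)\to(y^*,0)$.*

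*Proof* Part (1) follows from $\widetilde M_t=t\widetilde M_1(\cdot/t)$, the invariance of $\mathcal A_t$ under convolution, and (2.2).

For (2), it suffices to treat $M_t$, since $y+tz\to y^*$ uniformly on the support of $\kappa$. Put $a_{Sj}=\sqrt{p_S(j)}$. For $j\in S\in\mathcal S$, the set $\{j\}\cup([N]\setminus S)$ is a transversal. Hence some $T\in\mathcal T$ has $S\cap T=\{j\}$, and so $a_{Sj}\ge\alpha$.

Rescale the coefficients in (3.1) to $c_j=e^{(y_j-\phi(y))/t}$. The minimum $G$ then lies in $[1,\alpha^{-2}]$. The optimality conditions give multipliers $\lambda_S\ge0$ with

$$c_j\rho_j=\sum_S\lambda_Sa_{Sj},\qquad \lambda_S\Big(\sum_ja_{Sj}\rho_j-1\Big)=0.$$

Thus $\rho\ge0$ and $\sum_S\lambda_S=G$. Put $\delta_S=\lambda_S/G$ and $\eta_{Sj}=a_{Sj}\rho_j$. By the proof of Theorem 3.1,

$$\partial_jM_t=c_j\rho_j^2/G=\sum_S\delta_S\eta_{Sj},$$

and $\sum_j\eta_{Sj}=1$ whenever $\delta_S>0$. From $c_j\rho_j^2\le G$ we obtain, for $j\in S$,

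$$\delta_S\le\frac{c_j\rho_j}{\alpha G}\le\frac{\sqrt{c_j}}{\alpha},\qquad \eta_{Sj}\le\rho_j\le\frac1{\alpha\sqrt{c_j}}.$$

An inactive row contains an index with $c_j\to0$, so its weight $\delta_S$ tends to zero. In an active row, an index $j\notin J^*$ has $y_j^*>\phi(y^*)$. Then $c_j\to\infty$ and $\eta_{Sj}\to0$. □

In particular, $t\ln\Lambda$ is also the infimum of the error over the $C^\infty$ members of $\mathcal A_t$.

## 5 Conclusion and future work

Under the aggregate Hessian bound, the smoothing error of a max-min function is determined by the single number $\Lambda$. A suitably weighted twice aggregate function is optimal when the rows are disjoint. When pieces are shared, the quadratic program (3.1) remains optimal. Nesting with parameters at least $t$ can be exponentially worse, with error of order $Nt$ instead of at most $2t\ln N$.

Our results concern accuracy and second derivatives, and we make no claim about running time. A general evaluation of (3.1) requires solving a quadratic program, and finding optimal weights may involve exponentially many transversals. We have not bounded the third derivatives of $\widetilde M_t$ uniformly in $N$, and these affect the Newton corrector. It also remains to find which functions have an optimal smoothing in closed form, as in Examples 1 and 2.
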